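\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\textup{P}}

\title[An Elementary Proof of Nonuniqueness]{On the Christof--Hafemeyer Nonuniqueness Theorem for Tracking-Type Optimal Control Problems: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J27, 49K40, 41A65, 90C26}
\keywords{optimal control, nonuniqueness, global solutions, Chebyshev sets}

\begin{document}

\begin{abstract}
Christof and Hafemeyer showed that a tracking-type optimal control problem with exponent $p\in(1,\infty)$ in uniformly convex, uniformly smooth Banach spaces has more than one global solution for some desired state and desired control, provided its control-to-state map is non-affine and sequentially weak-to-weak continuous. Their proof invokes Klee's theorem on the convexity of Chebyshev sets. We give a short, self-contained proof of their result, and of the accompanying instability theorem, under the same assumptions. The target is moved straight away from its solution until the solution has moved by a fixed amount, and this step is repeated. The triangle inequality forces the targets to converge, whereas their solutions cannot. No result on Chebyshev sets, variational principle, fixed point theorem, or duality map is used.
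\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

The subject of this note is the family of optimal control problems
\begin{equation}\tag*{$\Prob(y_d,u_d)$}
\min_{(y,u)\in Y\times U}\ \|y-y_d\|_Y^p+\|u-u_d\|_U^p
\quad\text{s.t. } y=S(u),
\end{equation}
which we consider under the hypotheses of \cite[Assumption 1.1]{CH20}:

\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\roman*)]
\item The real Banach spaces $Y$ and $U$ are uniformly convex and uniformly smooth.
\item The exponent satisfies $1<p<\infty$.
\item The target $(y_d,u_d)$ may be any element of $Y\times U$.
\item The map $S\colon U\to Y$ is not affine, and $S(u_n)\rightharpoonup S(u)$ in $Y$ for every weakly convergent sequence $u_n\rightharpoonup u$ in $U$.
\end{enumerate}
\end{assumption}

Following an explicit example of Pighin \cite{Pig20}, Christof and Hafemeyer proved that, in this setting, some target always admits two global solutions and that the solutions cannot be selected continuously \cite[Theorems 2.3, 2.4]{CH20}. (They point to \cite{Zol81,DZ93}, among others, for related arguments in trajectory control.) They view $\Prob(y_d,u_d)$ as the projection onto the graph of $S$, check by duality that $Y\times U$ inherits the geometry of its factors, and then cite Klee's theorem \cite[Corollary 4.2]{Kle61}. That theorem says that, in a uniformly convex and uniformly smooth Banach space, a weakly closed set is convex if it is a Chebyshev set, i.e., if it contains exactly one nearest point to each point of the space. It carries the whole difficulty of the proof.

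The shortest complete argument known to us in this generality is that of Vlasov \cite{Vla67,Vla70}; see also the surveys \cite{BV96,FM15}. It has four steps:
\begin{enumerate}[label=(\alph*)]
\item The projection onto the set is continuous.
\item Hence the distance function has slope one outside the set.
\item A maximality argument, nowadays Ekeland's principle \cite{Eke74}, turns this local information into arbitrarily large balls that miss the set.
\item A weak-star limit of support functionals of these balls, together with the strict convexity of the dual space, yields convexity.
\end{enumerate}
There are also short proofs by convex analysis, see \cite{Asp69} and \cite[Section 3]{ABMY13}, but they require a Hilbert norm.

The purpose of this note is to give a simpler proof. We keep the projection viewpoint of \cite{CH20}, the routine step (a), and Vlasov's idea of increasing the distance by moving away from a nearest point. Steps (b) and (c) are replaced by an explicit iteration: \emph{move the target straight away from its solution until the solution has moved by $\varepsilon$, and repeat}. The resulting polygon has finite length, which is incompatible with (a). Step (d) and the discussion of the geometry of $Y\times U$ are replaced by one application of the mean value theorem, which confines the polygon to a ball. The theorems are those of \cite{CH20}; our contribution is this way of proving them, which we have not seen elsewhere.

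Section~\ref{sec:2} contains the proofs. The examples in Section~\ref{sec:3} show that, for Hilbert spaces and $p=2$, the argument locates a target with several solutions within a sharp radius, and they explain why we work with sequences. Section~\ref{sec:4} comments on the scope of the method.

\section{Proof of Nonuniqueness and Instability}
\label{sec:2}

We set
\[
X:=Y\times U,\qquad \|(y,u)\|:=\big(\|y\|_Y^p+\|u\|_U^p\big)^{1/p},\qquad M:=\{(S(u),u)\mid u\in U\},
\]
and omit the subscripts of the norms from now on. The space $X$ is complete, the function $d(x):=\inf_{m\in M}\|x-m\|$ is $1$-Lipschitz, and the global solutions of $\Prob(x)$, $x=(y_d,u_d)$, are the points $m\in M$ with $\|x-m\|=d(x)$.

Besides the weak lower semicontinuity of norms, we use two textbook facts about uniformly convex Banach spaces, see \cite[Section 5.2]{Meg98}. Bounded sequences have weakly convergent subsequences (reflexivity), and $v_n\rightharpoonup v$ together with $\|v_n\|\to\|v\|$ implies $v_n\to v$ (the Radon--Riesz property). Uniform smoothness enters only through its definition: $\|e+k\|+\|e-k\|-2=o(\|k\|)$ as $k\to0$, uniformly over unit vectors $e$. Taking $e=w/\|w\|$ and $k=h/\|w\|$, we obtain in each of the spaces $Y$ and $U$ that
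\begin{equation}\label{eq:smooth}
\|w+h\|+\|w-h\|-2\|w\|\to0\qquad\text{as }\|w\|\to\infty,\text{ for fixed }h.
\end{equation}

We start with step (a). This is the standard approximative compactness argument, cf.\ \cite{ES61}.

\begin{proposition}[Existence and Continuity of Minimizers]\label{prop:cont}
Under Assumption~\ref{ass}, $\Prob(x)$ has a global solution for every $x\in X$. If this solution is unique for all $x$ in a set $B\subset X$, then the solution map $\Pi\colon B\to M$ is continuous.
\end{proposition}

\begin{proof}
Let $x=(y_d,u_d)$, and let $m_n=(S(u_n),u_n)$ satisfy $\|x-m_n\|\to d(x)$. This sequence is bounded. Along a subsequence, we thus have
\[
u_n\rightharpoonup u,\qquad S(u_n)\rightharpoonup S(u),\qquad \|S(u_n)-y_d\|\to\alpha,\qquad \|u_n-u_d\|\to\beta,
\]
where $\alpha^p+\beta^p=d(x)^p$. Weak lower semicontinuity gives $\|S(u)-y_d\|\le\alpha$ and $\|u-u_d\|\le\beta$. By the definition of $d(x)$, both are equalities. So $(S(u),u)$ solves $\Prob(x)$, and the subsequence converges to it in norm by the Radon--Riesz property.

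If $x_n\to x$ in $B$, then $\|x-\Pi(x_n)\|\le\|x-x_n\|+d(x_n)\to d(x)$. By the above, every subsequence of $\{\Pi(x_n)\}$ has a further subsequence that converges to the unique solution $\Pi(x)$. Hence $\Pi(x_n)\to\Pi(x)$.
\end{proof}

The next estimate is the only place where smoothness is needed.

\begin{lemma}[Distance on Large Spheres]\label{lem:sphere}
Let Assumption~\ref{ass} hold, let $z,h\in X$ satisfy $z\pm h\in M$, and let $\eta>0$. If $R$ is large enough, then $d(x)\le R+\eta$ for all $x$ with $\|x-z\|=R$.
\end{lemma}

\begin{proof}
Write $x-z=w=(w_1,w_2)$ and $h=(h_1,h_2)$. Put $r_i:=\|w_i\|$ and $s_i^\pm:=\|w_i\pm h_i\|-r_i$, so that $r_i\le R$ and $|s_i^\pm|\le\|h\|$. All $o$-terms below refer to $R\to\infty$ and are uniform over $\|w\|=R$.

By the mean value theorem, $\|w_i\pm h_i\|^p-r_i^p=p\,\xi^{p-1}s_i^\pm$ for some $\xi\ge0$ with $|\xi-r_i|\le\|h\|$. Since $t\mapsto t^{p-1}$ is uniformly continuous on $[0,2]$, we have $(\xi/R)^{p-1}=(r_i/R)^{p-1}+o(1)$. Summing over $i$ and both signs gives
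\[
\frac{\|w+h\|^p+\|w-h\|^p-2R^p}{pR^{p-1}}
=\sum_{i=1}^2\Big(\frac{r_i}{R}\Big)^{p-1}\big(s_i^++s_i^-\big)+o(1).
\]
In each summand, both factors are bounded. The first is $o(1)$ where $r_i\le\sqrt R$, and the second is $o(1)$ where $r_i>\sqrt R$, by \eqref{eq:smooth}. The right-hand side is therefore $o(1)$. As $z\pm h\in M$, it follows for large $R$ that
\[
d(x)^p\le\tfrac12\big(\|w+h\|^p+\|w-h\|^p\big)\le R^p+p\,\eta R^{p-1}\le(R+\eta)^p.\qedhere
\]
\end{proof}

We can now prove the main theorem, \cite[Theorem 2.3]{CH20}.

\begin{theorem}[Nonuniqueness]\label{th:nonunique}
Under Assumption~\ref{ass}, there is a target $(y_d,u_d)\in Y\times U$ for which $\Prob(y_d,u_d)$ has at least two global solutions.
\end{theorem}

\begin{proof}
If $S$ preserved midpoints, then $S-S(0)$ would be additive, hence $\mathbb{Q}$-linear, and hence linear by the continuity in Assumption~\ref{ass}(iv). So there are $z,h\in X$ with $z\pm h\in M$ and $z\notin M$. Since the distance $\delta:=d(z)$ is attained, it is positive. Lemma~\ref{lem:sphere} with $\eta=\delta/2$ provides a closed ball $B$ with center $z$ and radius $R>0$ such that
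\begin{equation}\label{eq:ball}
\sup_{\partial B}d<\delta+R.
\end{equation}
Choose $\theta\in(0,1)$ with $\sup_{\partial B}d<\delta+\theta R$, and put
\[
\varepsilon:=(1-\theta)\delta,\qquad K:=\{x\in B\mid d(x)\ge\delta+\theta\|x-z\|\}.
\]
Then $z\in K$ and $K\cap\partial B=\emptyset$.

Suppose that $\Prob(x)$ has only one solution $\Pi(x)$ for every $x\in B$. Then $\Pi$ is continuous on $B$ by Proposition~\ref{prop:cont}. We claim that, for every $x\in K$, there is an $x'\in K$ with
\begin{equation}\label{eq:step}
\|\Pi(x')-\Pi(x)\|=\varepsilon\qquad\text{and}\qquad \theta\|x'-x\|\le d(x')-d(x).
\end{equation}
Indeed, since $\|x-\Pi(x)\|=d(x)\ge\delta>0$, the ray
\[
x'=x+t\big(x-\Pi(x)\big),\qquad t\ge0,
\]
reaches $\partial B$. Stop at the first $t$ at which $\|\Pi(x')-\Pi(x)\|=\varepsilon$ or $x'\in\partial B$. By continuity, we then have $x'\in B$ and $\|\Pi(x')-\Pi(x)\|\le\varepsilon$. Taking norms in the identity
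\[
(1+t)\big(x-\Pi(x')\big)=\big(x'-\Pi(x')\big)+t\big(\Pi(x)-\Pi(x')\big)
\]
yields $(1+t)d(x)\le d(x')+t\varepsilon$. Because $\varepsilon\le(1-\theta)d(x)$, $t\,d(x)=\|x'-x\|$, and $x\in K$, this implies
\[
d(x')\ge d(x)+\theta\|x'-x\|\ge\delta+\theta\|x'-z\|.
\]
Thus $x'\in K$. In particular, $x'\notin\partial B$, so we stopped because $\|\Pi(x')-\Pi(x)\|=\varepsilon$. This proves \eqref{eq:step}.

Now let $x_0:=z$ and $x_{n+1}:=(x_n)'$. By \eqref{eq:step},
\[
\theta\sum_{n=0}^{N-1}\|x_{n+1}-x_n\|\le d(x_N)-d(z)\le R\qquad\text{for all }N.
\]
Hence $\{x_n\}$ converges in $B$, and so $\{\Pi(x_n)\}$ converges as well. This contradicts $\|\Pi(x_{n+1})-\Pi(x_n)\|=\varepsilon>0$ for all $n$.
\end{proof}

The instability result, \cite[Theorem 2.4]{CH20}, follows by moving the target towards either of two solutions. This classical device is also the one used in \cite{CH20}, where the computation is quoted from \cite{KKV00}. We include it for completeness.

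\begin{theorem}[Instability]\label{th:unstable}
Under Assumption~\ref{ass}, there are a target $x\in X$, distinct points $m,m'\in M$, and strongly convergent sequences $x_n\to x$ and $x_n'\to x$ such that, for all $n$, $m$ is the only global solution of $\Prob(x_n)$ and $m'$ is the only global solution of $\Prob(x_n')$. In particular, no continuous map on $X$ assigns to each target a global solution or an optimal control.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:nonunique}, some $\Prob(x)$ has two solutions $m\ne m'$. For $t\in(0,1)$, let $a_t:=x+t(m-x)$, so that $\|a_t-m\|=(1-t)d(x)$. Suppose that $q\in M$ satisfies $\|a_t-q\|\le(1-t)d(x)$, and put $v:=(a_t-q)/(1-t)$. Then
\[
x-q=t(x-m)+(1-t)v,\qquad \|v\|\le d(x)=\|x-m\|\le\|x-q\|.
\]
As $p>1$ and the spaces $Y$ and $U$ are strictly convex, the function $\|\cdot\|^p$ is strictly convex on each of them, and hence on $X$. This forces $v=x-m$, that is, $q=m$. So $m$ is the only solution of $\Prob(a_t)$. The same argument applies to $m'$, and we may take $x_n:=x+(m-x)/(n+1)$ and $x_n':=x+(m'-x)/(n+1)$ for $n\ge1$. For the last assertion, note that distinct points of the graph $M$ have distinct control components.
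\end{proof}

\begin{remark}\label{rem}~
\begin{enumerate}[label=(\roman*)]
\item The inequality in \eqref{eq:step} and its telescoping are familiar from the proof of Ekeland's principle \cite{Eke74}. There, each step must be chosen almost optimally so that the limit is a maximal element. Here, the stopping rule dictates the step, and the mere existence of the limit is the contradiction.
\item Let $z\notin M$ be the midpoint of two points of $M$. The proof of Theorem~\ref{th:nonunique} shows that \emph{every} closed ball around $z$ that satisfies \eqref{eq:ball} contains a target with more than one global solution.
\end{enumerate}
\end{remark}

\section{Illustrative Examples}
\label{sec:3}

Since the hypotheses are unchanged, the applications to partial differential equations and variational inequalities in \cite[Section 3]{CH20} are covered as they stand. The following examples concern the proof itself.

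\begin{example}[An Explicit Radius in Hilbert Spaces]\label{ex:hilbert}
In addition to Assumption~\ref{ass}, let $Y$ and $U$ be Hilbert spaces and let $p=2$. Take any $z,h$ with $z\pm h\in M$ and $\delta:=d(z)>0$, and note that $\delta\le\|h\|$. Lemma~\ref{lem:sphere} can now be replaced by the parallelogram law, which gives $d(x)^2\le R^2+\|h\|^2$ for $\|x-z\|=R$. Hence \eqref{eq:ball} holds whenever
\[
R>R_0:=\frac{\|h\|^2-\delta^2}{2\delta}.
\]
By Remark~\ref{rem}(ii), for each such $R$, there is a target within distance $R$ of $z$ that has more than one global solution.
\end{example}

\begin{example}[Sharpness of the Radius]
Let $Y=U=\R$, $p=2$, and $S(u):=-\sqrt{\max(0,1-u^2)}$. The graph $M$ avoids the open unit disc and contains the half of the unit circle on which $y\le0$. Every $x=(y_d,u_d)$ with $\|x\|<1$ and $y_d<0$ therefore has the unique solution $x/\|x\|$. For $z:=(-1/2,0)$ and $h:=(0,\sqrt3/2)$, we get $z\pm h\in M$ and $\delta=R_0=1/2$. All targets with $\|x-z\|<R_0$ are of the kind just described. Thus $R_0$ cannot in general be replaced by a smaller number in Example~\ref{ex:hilbert}.
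\end{example}

\begin{example}[A Graph That Is Not Weakly Closed]
Let $Y=\R$, $U=\ell^2$, and $S(u):=\sum_{k\ge1}u_k^2/k$. As $S(u)=\|Au\|^2$ for a compact diagonal operator $A\neq0$, Assumption~\ref{ass} holds. The unit vectors $e_k$ satisfy $S(\sqrt k\,e_k)=1$. Moreover, $0$ lies in the weak closure of $\{\sqrt k\,e_k\mid k\ge1\}$. Otherwise, there would be $v^1,\dots,v^N\in\ell^2$ with $\sum_{j=1}^N(v_k^j)^2\ge1/k$ for all $k$, which is impossible because the harmonic series diverges. So $(1,0)$ belongs to the weak closure of $M$ but not to $M$. The weak closedness of $M$ asserted in \cite{CH20} thus has to be understood in the sequential sense. This does not affect the truth of the theorems, as the proofs in Section~\ref{sec:2} use only sequences.
\end{example}

\section{Concluding Remarks}
\label{sec:4}

The proofs also cover the constrained problems mentioned in \cite[Section 4]{CH20}. Keep Assumption~\ref{ass}(i)--(iii), and let $M$ be any nonconvex, weakly sequentially closed subset of $Y\times U$. In Proposition~\ref{prop:cont}, one then extracts weakly convergent subsequences in both components. Points $z\pm h\in M$ with $z\notin M$ exist because a closed, midpoint convex set is convex. The remaining arguments are unchanged and show that some target has two nearest points in $M$ and that nearest points cannot be selected continuously.

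For such general sets, the nonuniqueness statement does need some compactness. A recent preprint of Bardamov and Skvortsov \cite{BS26} constructs norm-closed, nonconvex Chebyshev sets in every infinite-dimensional real Hilbert space. Finally, Vlasov's longer argument works under weaker geometric assumptions than those of \cite{CH20}, see \cite{Vla70,Vla72}. We do not claim to recover those more general results.

\end{document}
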